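# MESA: Multi-Round Exact Symmetrization Algorithm with Optimal Query Complexity for Every Finite Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Group averaging makes a model exactly invariant to a symmetry group $G$. Its cost is measured in action queries, each of which applies one group element to a model. Recent work shows that exact symmetry can require $|G|$ queries, whereas approximate symmetry requires only $O(\log|G|)$. That lower bound assumes that all queries are made in a single round. We determine the cost of exact symmetrization for every finite group and every number of rounds $r$. It is $\Theta(r|G|^{1/r})$ for $r\le\log_2|G|$ and $\Theta(\log|G|)$ for larger $r$, with absolute implied constants. The upper bound is attained by a Multi-round Exact Symmetrization Algorithm (MESA), which is deterministic, is independent of the representation, and forms only convex combinations. The lower bound holds for all randomized, adaptive and nonlinear algorithms. For rotation groups, we obtain the optimal dependence on the polynomial degree whenever the number of rounds is at most the dimension of the group.

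## 1 Introduction

Many learning problems have a known symmetry, such as a permutation of particles or a rotation of space. A general way to impose it is to replace a model $v$ by its group average
$$\Pi v=\frac1{|G|}\sum_{g\in G}\rho(g)v ,$$
where $\rho$ is the action of $G$ on a linear space of models. The same operation produces equivariant weight matrices and invariant moment tensors. The obstacle is the size of $G$: permuting $m$ particles gives $m!$ terms.

Tahmasebi and Weber (2026) measure this cost by the number of *action queries*. They prove that exact symmetry needs all $|G|$ transformed copies of the model when the model class is rich enough, while $O(\log|G|/\varepsilon)$ copies give $\varepsilon$-approximate symmetry. Related results hold for data augmentation (Tahmasebi et al., 2026; Klintebäck et al., 2026).

In their lower bound, every query acts on the original model. However, a linear combination of models is again a model, and it can be transformed in a second round. Existing methods exploit this when the group has suitable structure (Table 1). For example, averaging along a subgroup chain costs about the sum of its indices. This saves nothing for a cyclic group of prime order, and it costs $\Omega(|G|^{1/3})$ for $\mathrm{PSL}_2(p)$ however long the chain is.

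**Table 1.** Methods for symmetrizing an $n$-dimensional model over a finite group.

| Method | Groups | Rounds | Queries | Exact |
|---|---|---|---|---|
| Full average | all | 1 | $\lvert G\rvert$ | yes |
| Random subset (Tahmasebi & Weber, 2026) | all | 1 | $O(\log\lvert G\rvert/\varepsilon)$ | no |
| Linear constraints (Soleymani et al., 2025) | all | 1 | $n$ per generator | yes |
| Subgroup chain (Tavakoli et al., 2019) | all | chain length | sum of indices | yes |
| Random subproduct (Amir et al., 2025) | certain families | one per query | $\log_2\lvert G\rvert$ for 2-groups | yes |
| **MESA** | **all** | **any $r$** | $O(r\lvert G\rvert^{1/r})$ | **yes** |
| **Our lower bound** | **all** | **any $r$** | $r(\lvert G\rvert^{1/r}-1)$ | **yes** |

This leaves a basic problem open. *How many action queries does exact symmetrization need when queries can be composed, and how does the answer depend on the group and on the number of rounds?* We settle it, up to an absolute constant, for all finite groups.

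### 1.1 Contributions

- We construct, for every finite $G$ and every $r$, an exact scheme with $O(|G|^{1/r})$ queries in each of $r$ rounds. The constant is at most 9 for solvable, symmetric and alternating groups.
- We prove a matching lower bound for arbitrary algorithms. Hence the optimal cost depends on $G$ only through its order, up to a constant factor.
- We show that degree-$L$ models over $\mathrm{SO}(d)$ have cost $\Theta_d(L^{D/r})$ for $r\le D$ and for $r=2D$, where $D=d(d-1)/2$.

**Notes.** The query count is meaningful when transforming a combination of models costs the same as transforming one. This holds for polynomial and spectral models, weight matrices and tensors. It does not hold for a black-box nonlinear network. A schedule is prepared once per group, and we do not analyze the cost of finding it from generators. The result for general $G$ uses the classification of finite simple groups, and the sporadic groups make its constant very large.

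## 2 Preliminary and Related Work

### 2.1 Preliminary

**Problem.** An instance consists of an orthogonal representation $\rho$ of $G$ on $\mathbb R^n$ and a vector $v\in\mathbb R^n$. The algorithm knows $G$ and $v$. It accesses $\rho$ only through queries $(g,u)\mapsto\rho(g)u$. The queries of a round may be any measurable functions of private randomness and of the answers from earlier rounds. Arithmetic is exact.

Let $Q_r(G)$ be the least $q$ for which some algorithm, using at most $r$ rounds and $q$ queries, returns $\Pi v$ with probability at least $2/3$ on every instance of every dimension.

**Notations.** We compute in the group algebra $\mathbb R[G]$. For $X\subseteq G$, write $[X]=\sum_{g\in X}g$. Let $\mathbb N[G]$ denote the elements with nonnegative integer coefficients. The *size* $|a|$ of such an element is the sum of its coefficients, so $|ab|=|a||b|$. Put
$$\sigma(g,m)=1+g+\dots+g^{m-1}.$$
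A *progression* is an element $\sigma(g,m)h$ with $g,h\in G$ and $m\ge2$.

**Schedules.** A schedule holds elements of $\mathbb R[G]$ in registers and starts from the single register $1$. In round $j$ it forms $w_j$ products $gx$, where $g\in G$ and $x$ is a current register. It then replaces all registers by linear combinations of these products. After the last round a single register remains, which is the output.

We call $w_j$ the *width*. Keeping a register counts as a product with $g=1$. By storing $\rho(x)v$ in place of $x$, a schedule with output $a$ computes $\rho(a)v$ with at most $w_j$ queries in round $j$.

### 2.2 Related work

**Cost of symmetry in learning.** Tahmasebi and Weber (2026) treat one-round linear schemes. Soleymani et al. (2025) obtain exactly invariant estimators by imposing linear constraints from a generating set; see also Soleymani et al. (2026). This reads the representation matrices, so its query count grows with the model dimension.

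**Factoring group sums.** Subgroup chains are a standard tool for computing $\Pi$ (Tavakoli et al., 2019). Factorizations of coset representatives, including for groups of Lie type, underlie fast Fourier transforms on groups (Maslen & Rockmore, 1997). Amir et al. (2025) study products of two-point distributions that are exactly uniform. They construct them for several families and rule them out for groups with a nontrivial quotient of odd order.

**Exact summation in networks.** Lemma 3.2 uses the two-register recursion of Bar-Noy et al. (1993). Bruck and Ho (1993) treat the multi-port case, and Ding et al. (2023) use the recursion in averaging form for decentralized SGD. We use it with a different radix in each round.

**Matrix-vector lower bounds.** Hiding an instance by a random rotation is a standard technique (e.g., Simchowitz et al., 2018). We combine it with a linear independence argument over the group algebra.

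## 3 Splitting Sums Across Rounds

We need sums whose cost can be divided among the rounds in any proportions.

**Definition 3.1.** Let $K\ge1$. A nonzero $a\in\mathbb N[G]$ is *$K$-splittable* if the following holds for every $r\ge1$ and all real budgets $\lambda_1,\dots,\lambda_r>1$ with $\prod_j\lambda_j\ge|a|$. There is an $r$-round schedule with output $a$, nonnegative coefficients, and widths $w_j\le K\lambda_j$.

Two rules are immediate. An element of size at most $K$ is $K$-splittable: compute it in round 1 and keep it. The sum of a $K$-splittable element and a $K'$-splittable element is $(K+K')$-splittable: run both schedules side by side.

### 3.1 Progressions

**Auxiliary variables.** To compute $\sigma(g,m)h$, keep the two registers
$$I_k=\sum_{t=0}^k g^th,\qquad J_k=\sum_{t=1}^k g^th .$$

**Main recursion.** Let $k'=bk+\delta$ with $0\le\delta<b$. Divide the exponents $k+1,\dots,k'$ into $\delta$ intervals of length $k+1$ and $b-1-\delta$ intervals of length $k$. An interval starting at $t$ contributes $g^tI_k$ in the first case and $g^{t-1}J_k$ in the second. If $E$ is the sum of these $b-1$ products, then
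$$I_{k'}=I_k+E,\qquad J_{k'}=J_k+E. \tag{1}$$
This is one round of width at most $b+1$. Only $b-1$ of its products need an actual query.

**Lemma 3.2.** *Every progression is 3-splittable, using two registers.*

**Example.** For the cyclic group of order 97, the radices $5,5,4$ give $k=0\to4\to24\to96$. The exact average thus takes $4+4+3=11$ queries in three rounds.

### 3.2 Products and sums of partial products

The constants in the next lemma do not depend on the number of factors.

**Lemma 3.3.** *Let $F_1,\dots,F_m$ be $K$-splittable, each of size at least 2. Put $P_0=1$ and $P_i=F_i\cdots F_1$.*

1. *The product $P_m$ is $K^2$-splittable.*
2. *If $m\in\mathcal I\subseteq\{0,\dots,m\}$, then $\sum_{i\in\mathcal I}P_i$ is $(K+1)^2$-splittable.*

A factor that fits inside one round can be expanded without loss. Only the two factors at the ends of a round lose a factor $K$. The proofs of both lemmas are in Appendix A.

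## 4 MESA Algorithm

**Challenges.** A subgroup chain can have very large indices, so rounds must be allowed to end in the middle of a sum over cosets. For groups of Lie type, the Bruhat decomposition expresses such a sum through solvable subgroups. However, the number of Bruhat cells grows with the rank, so they cannot be computed separately at constant overhead. We arrange the cells as partial products of a few words and apply Lemma 3.3(2).

### 4.1 Algorithm development

**Lemma 4.1 (Factorization).** *There is an absolute constant $K$ such that, for every nontrivial finite group $G$, the element $[G]$ is a product of $K$-splittable elements of size at least 2. One can take $K=3$ if every composition factor of $G$ is cyclic or alternating, and $K=25$ if classical simple groups are also allowed.*

The factors are constructed in Appendix B.

**Algorithm 1: MESA**

1. Write $[G]=F_m\cdots F_1$ as in Lemma 4.1.
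2. Lay out consecutive intervals of lengths $\log|F_1|,\dots,\log|F_m|$. Cut their union into $r$ equal parts, one per round.
3. Split each factor that is cut, using the exponentials of the lengths of its parts as budgets.
4. In each round, multiply out the pieces assigned to it and make the resulting queries.
5. Return the final register divided by $|G|$.

**Implementation.** Dividing each nonzero register by its coefficient sum turns every update into a convex combination. In this form, an error of norm at most $\eta$ in every answer changes the output by at most $r\eta$, because $\rho$ is orthogonal.

### 4.2 Complexity analysis

We state the lower bound for compact groups, where $\Pi$ is the Haar average. Let $\pi$ be a finite-dimensional orthogonal representation of $G$. Set $\mathcal A=\operatorname{span}\pi(G)$ and $e=\int\pi(g)\,dg\in\mathcal A$. Let $\nu(\pi)$ be the least size of a set $X\subseteq G$ with $e\in\operatorname{span}\pi(X)$. The group acts orthogonally on $\mathcal A$ by left multiplication, for the trace inner product.

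**Lemma 4.2 (Lower bound).** *For every $q$ there is a random instance, whose representation is isomorphic to $\mathcal A^{q+2}$, with the following property. For any algorithm making at most $q$ queries, of which $q_j$ are in round $j$,*
$$\Pr\Big[\text{the output is }\Pi v\ \text{ and }\ \prod_j(1+q_j)<\nu(\pi)\Big]=0 .$$

**Theorem 4.3 (Optimal complexity).** *There is an absolute constant $C$ such that, for every nontrivial finite group $G$ and every $r\ge1$,*
$$r\big(|G|^{1/r}-1\big)\ \le\ Q_r(G)\ \le\ C\,r\,|G|^{1/r}.$$
*MESA attains the upper bound with at most $C|G|^{1/r}$ queries per round. One can take $C=9$ if all composition factors are cyclic or alternating, and $C=625$ if classical simple groups are also allowed. Moreover,*
$$Q_r(G)=\begin{cases}\Theta\big(r|G|^{1/r}\big),& r\le\log_2|G|,\\[2pt] \Theta(\log|G|),& r\ge\log_2|G|.\end{cases}$$

Appendix C proves Lemma 4.2 and Theorem 4.3.

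**Remark 4.4.** With $\lceil\log_2|G|\rceil$ rounds, exact symmetry has the same dependence on $|G|$ as the guarantee of Tahmasebi and Weber (2026) for approximate symmetry. There is also a consequence for running time. Soleymani et al. (2025) project $n$ spectral coefficients onto the invariant subspace with a time bound cubic in $n$. Given the schedule, MESA returns the same vector in $O(n^2\log|G|)$ operations.

**Remark 4.5.** Let $X_j$ be the set of group elements used in round $j$. Then $G=X_r\cdots X_1$ with $|X_j|\le C|G|^{1/r}$. This gives the thin bases of order $r$ sought in Rohrbach's problem. The earlier results known to us cover $r=2$, cover solvable and alternating groups (Kozma & Lev, 1992; 1994), or lose a power of $\log|G|$ (Nathanson, 1992).

### 4.3 Extension to rotation groups

A representation of $\mathrm{SO}(d)$ has *degree at most $L$* if the entries of $\rho(R)$ are polynomials of degree at most $L$ in the entries of $R$. Polynomial models of degree $L$ on point clouds are an example. Define $Q_r(d,L)$ as before, over these representations.

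**Theorem 4.6.** *Let $d\ge2$, $L\ge1$ and $D=d(d-1)/2$. If $r\le D$ or $r=2D$, then*
$$r\left(\binom{\lfloor L/2\rfloor+D}{D}^{1/r}-1\right)\ \le\ Q_r(d,L)\ \le\ 4r(2L+1)^{D/r}.$$
*Hence $Q_r(d,L)=\Theta_d(L^{D/r})$ as $L\to\infty$.*

For $\mathrm{SO}(3)$, one, two, three and six rounds therefore cost $\Theta(L^3)$, $\Theta(L^{3/2})$, $\Theta(L)$ and $\Theta(\sqrt L)$ queries. The proof is in Appendix D. These schedules may use negative coefficients.

## 5 Conclusion

Exact symmetrization over any finite group costs $\Theta(r|G|^{1/r})$ action queries in $r$ rounds, until the cost reaches $\Theta(\log|G|)$. The known linear cost is the one-round case of this tradeoff. We have not determined the best constants, or the cost for rotation groups with an unrestricted number of rounds.

## References

- G. Amir, G. Blachar, S. Ghosh, U. Vishne. Mixability of finite groups. arXiv:2501.17806, 2025.
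- A. Bar-Noy, S. Kipnis, B. Schieber. An optimal algorithm for computing census functions in message-passing systems. *Parallel Processing Letters*, 1993.
- J. Bruck, C.-T. Ho. Efficient global combine operations in multi-port message-passing systems. *Parallel Processing Letters*, 1993.
- R. Carter. *Simple Groups of Lie Type*. Wiley, 1972.
- L. Ding, K. Jin, B. Ying, K. Yuan, W. Yin. DSGD-CECA: Decentralized SGD with communication-optimal exact consensus algorithm. *ICML*, 2023.
- M. Geck, G. Pfeiffer. *Characters of Finite Coxeter Groups and Iwahori–Hecke Algebras*. Oxford, 2000.
- H. Klintebäck, C. Ortner, L. Silberman. The high cost of data augmentation for learning equivariant models. arXiv:2602.03118, 2026.
- G. Kozma, A. Lev. Bases and decomposition numbers of finite groups. *Arch. Math.*, 1992.
- G. Kozma, A. Lev. On $h$-bases and $h$-decompositions of the finite solvable and alternating groups. *J. Number Theory*, 1994.
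- D. Maslen, D. Rockmore. Separation of variables and the computation of Fourier transforms on finite groups, I. *J. Amer. Math. Soc.*, 1997.
- M. Nathanson. On a problem of Rohrbach for finite groups. *J. Number Theory*, 1992.
- M. Paterson, L. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM J. Comput.*, 1973.
- M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- A. Soleymani, B. Tahmasebi, S. Jegelka, P. Jaillet. Learning with exact invariances in polynomial time. *ICML*, 2025.
- A. Soleymani, B. Tahmasebi, P. Jaillet, S. Jegelka. Efficient learning and symmetry discovery under exact invariances. arXiv:2609.07031, 2026.
- B. Tahmasebi, M. Weber. Achieving approximate symmetry is exponentially easier than exact symmetry. *ICLR*, 2026. arXiv:2512.11855.
- B. Tahmasebi, M. Weber, S. Jegelka. Data augmentation: A Fourier analysis perspective. arXiv:2606.24418, 2026.
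- A. Tavakoli, D. Rosset, M.-O. Renou. Enabling computation of correlation bounds for finite-dimensional quantum systems via symmetrisation. *Phys. Rev. Lett.*, 2019. arXiv:1808.02412.

## Appendix A: Splitting lemmas

**Proof of Lemma 3.2.** Let $b_j=\lceil\lambda_j\rceil$, so that $\prod_jb_j\ge m$. Set $k_r=m-1$ and $k_{j-1}=\lfloor k_j/b_j\rfloor$. Then $k_0=0$, and $k_j=b_jk_{j-1}+\delta_j$ with $0\le\delta_j<b_j$.

Apply (1) in round $j$ with $b=b_j$. In round 1 we have $I_0=h$ and $J_0=0$, so every nonzero product is a group element times the initial register. The output is $I_{m-1}=\sigma(g,m)h$. The widths are at most $b_j+1<\lambda_j+2<3\lambda_j$. ∎

**Proof of Lemma 3.3.** Write $p_i=|P_i|$. Both parts concern elements of size at least $p_m\ge2$. Replacing every $\lambda_j$ by $\lambda_j^\theta$ for a suitable $\theta\in(0,1]$, we may assume $\prod_j\lambda_j=p_m$. Put $\beta_0=1$ and $\beta_j=\lambda_1\cdots\lambda_j$.

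**Step I: budgets.** Say that factor $i$ *meets* round $j$ if the open intervals $(p_{i-1},p_i)$ and $(\beta_{j-1},\beta_j)$ intersect. In that case, let $\lambda_{ij}>1$ be the ratio of the endpoints of the intersection. Taking products over the pairs that meet,
$$\prod_j\lambda_{ij}=|F_i|,\qquad \prod_i\lambda_{ij}=\lambda_j .$$

If $F_i$ meets a single round, expand it directly, with width at most $|F_i|=\lambda_{ij}$. Otherwise, use its schedule for the budgets $(\lambda_{ij})_j$, with widths at most $K\lambda_{ij}$. Started from the register $P_{i-1}$, this schedule outputs $P_i$. Call its part in round $j$ a *piece*.

**Step II: merging the pieces of a round.** Two consecutive pieces in a round communicate through a single register, since one factor ends there and the next begins. Suppose the first piece outputs $y=\sum_kc_kg_kx_k$. A product $hy$ in the second piece equals $\sum_kc_k(hg_k)x_k$. So the two pieces merge into one round, whose width is at most the product of their widths.

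Merge all pieces of round $j$ in this way. Only the first and the last can belong to factors that meet other rounds. The total width is therefore at most $K^2\prod_i\lambda_{ij}=K^2\lambda_j$. This proves part 1.

**Step III: collecting partial products.** Add an accumulator register. Suppose $p_i\in(\beta_{j-1},\beta_j]$. Merging the pieces of round $j$ up to factor $i$ computes $P_i$. Among these pieces, only the first can belong to a factor that meets another round. Hence this takes at most $Kp_i/\beta_{j-1}$ products.

Since $p_{i+1}\ge2p_i$, the values $p_i$ in $(\beta_{j-1},\beta_j]$ sum to at most $2\beta_j$. All the corresponding $P_i$ thus cost at most $2K\lambda_j$ extra products. Add those with $i\in\mathcal I$ to the accumulator. Keeping the accumulator costs one more product, which in round 1 supplies $P_0$ if $0\in\mathcal I$. The width is at most $(K^2+2K)\lambda_j+1\le(K+1)^2\lambda_j$. ∎

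## Appendix B: Factorization of the group sum

### B.1 Group-theoretic tools

We use the following standard results.

**(G1) Classification.** A finite simple group is cyclic of prime order, alternating, of Lie type, or one of 27 further groups (the 26 sporadic groups and the Tits group).

**(G2) Bruhat decomposition** (Carter, 1972, Chapters 8, 13 and 14). A simple group $S$ of Lie type has a BN-pair with $B=U\rtimes H$. Here $U$ is a $p$-group, and $H=B\cap N$ is abelian and normal in $N$. The Weyl group $W=N/H$ has type $A$, $B$ or $D$, has type $E_6$, $E_7$, $E_8$ or $F_4$, or is dihedral of order 12 or 16. For classical groups it has type $A$, $B$ or $D$. Moreover, $S=\bigsqcup_{w\in W}BwB$, and $|BsB|>|B|$ for every simple reflection $s$.

**(G3) Iwahori relation** (Geck & Pfeiffer, 2000, §8.4). Let $\ell$ be the length function of $W$. If $\ell(sw)>\ell(w)$, then $[BsB][BwB]=|B|\,[BswB]$.

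**(G4) Parabolic factorization** (Geck & Pfeiffer, 2000, §§2.1–2.2). Order the simple reflections as $s_1,\dots,s_k$, and put $W_i=\langle s_1,\dots,s_i\rangle$. Let $\mathcal R_i$ be the set of shortest representatives of the left cosets of $W_{i-1}$ in $W_i$. Every $w\in W$ is uniquely $d_k\cdots d_1$ with $d_i\in\mathcal R_i$, and $\ell(w)=\sum_i\ell(d_i)$. In the standard orderings, $\mathcal R_i$ consists of the following reduced words, where suffixes include the empty word.

- Type $A$: the suffixes of $s_1s_2\cdots s_i$.
- Type $B$, where $s_1s_2$ has order 4: the suffixes of $s_i\cdots s_2s_1s_2\cdots s_i$.
- Type $D$, where $s_1$ and $s_2$ commute and are joined to $s_3$: for $i\ge3$, the suffixes of $s_i\cdots s_3s_2s_1s_3\cdots s_i$ together with the word $s_2s_3\cdots s_i$. For $i\le2$, $\mathcal R_i=\{1,s_i\}$.

In the remaining types, a suitable ordering gives $|\mathcal R_i|\le240$.

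### B.2 Proof of Lemma 4.1

We first factor $[S]$ for solvable and simple groups $S$. We then pass to a composition series.

**Step I: solvable groups.** If $Y\triangleleft Y'$ has prime index $p$ and $g\in Y'\setminus Y$, then $[Y']=\sigma(g,p)[Y]$. Hence the sum of a nontrivial solvable group is a product of progressions.

**Step II: alternating groups.** For $k\ge3$, regard $\mathrm{Alt}(k-1)$ as the stabilizer of $k$ in $\mathrm{Alt}(k)$. If $k$ is odd, a $k$-cycle $c$ is even, and the terms of $\sigma(c,k)$ form a left transversal.

If $k=2t$, take $c=(1\ \cdots\ t)(t+1\ \cdots\ 2t)$ and an even permutation $b$ with $b(k)=1$. The $k$ terms of $\sigma(c,t)\sigma(b,2)$ are even and send $k$ to distinct points, so they form a left transversal. By induction, $[\mathrm{Alt}(m)]$ is a product of progressions.

**Step III: groups of Lie type.** Let $\dot s\in N$ represent a simple reflection $s$. Since $\dot s$ normalizes $H$, we have $BsB=U\dot sB$. So $U$ acts transitively on the left cosets of $B$ in $BsB$. The stabilizer $Y$ of $\dot sB$ is a proper subgroup of $U$, by (G2).

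As $U$ is a $p$-group, there is a chain $Y=Y_0\triangleleft\dots\triangleleft Y_t=U$ with all indices equal to $p$. Choose $u_i\in Y_i\setminus Y_{i-1}$ and put
$$T_s=\sigma(u_t,p)\cdots\sigma(u_1,p)\,\dot s .$$
This is a product of progressions, and $T_s[B]=[BsB]$. If $\ell(sw)>\ell(w)$, then (G3) gives
$$T_s[BwB]=\frac{T_s[B][BwB]}{|B|}=\frac{[BsB][BwB]}{|B|}=[BswB]. \tag{2}$$

For $d\in\mathcal R_i$, let $T_d$ be the product of the $T_s$ along a reduced word for $d$. Use the word listed in (G4) when there is one. Put $M_i=\sum_{d\in\mathcal R_i}T_d$. By (G4) and (2), we have $T_{d_k}\cdots T_{d_1}[B]=[B\,d_k\cdots d_1\,B]$. Summing over $W$ yields
$$[S]=M_k\cdots M_1[B].$$

The group $B$ is solvable, so Step I factors $[B]$. It remains to split the elements $M_i$, each of which has size at least 2.

By Lemmas 3.2 and 3.3(1), each $T_d$ is 9-splittable. For the suffixes $d$ of one word, the elements $T_d$ are distinct partial products of one sequence of progressions, and they include the full product. Their sum is 16-splittable by Lemma 3.3(2). Consequently, $M_i$ is

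- 16-splittable in types $A$ and $B$;
- $(16+9)$-splittable in type $D$;
- $(240\cdot9)$-splittable in the remaining types.

**Step IV: the 27 further groups.** Use the single factor $[S]$, which is $|S|$-splittable. Let $K$ be the maximum of 2160 and the orders of these groups.

**Step V: composition series.** Let $1=G_0\triangleleft\dots\triangleleft G_t=G$ be a composition series, with simple quotients $S_i=G_i/G_{i-1}$. By (G1), each $[S_i]$ has one of the expressions above.

In that expression, replace each progression $\sigma(g,m)h$ by $\sigma(\tilde g,m)\tilde h$, using fixed preimages $\tilde g,\tilde h\in G_i$. In the case of Step IV, lift each term. The lifted factors have the same sizes and the same form, so they are splittable with the same constants.

Their product $a_i\in\mathbb N[G_i]$ maps to $[S_i]$. It therefore contains exactly one element of each coset of $G_{i-1}$, and $a_i[G_{i-1}]=[G_i]$. Thus $[G]=a_t\cdots a_1$ is the required factorization. The values $K=3$ and $K=25$ follow from Steps I–III. ∎

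## Appendix C: Optimality

**Proof of Lemma 4.2.** Let $\mathcal M=\mathcal A^{q+2}$, $n=\dim\mathcal M$ and $z_0=(I,0,\dots,0)$. Draw a Haar-distributed isometry $O:\mathcal M\to\mathbb R^n$. Set $\rho(g)=O\pi(g)O^{-1}$, where $\pi(g)$ multiplies each component on the left, and set $v=Oz_0$. Then $\Pi v=O(ez_0)$. Fix the algorithm's random seed.

**Step I: revealing $O$ gradually.** Maintain a subspace $\mathcal F\subseteq\mathcal M$ on which $O$ has been revealed, starting from $\mathbb Rz_0$. In each round, first reveal $O^{-1}u$ for all queries $(g,u)$ of that round. Then reveal the images under $O$ of the vectors $\pi(g)O^{-1}u$, which are the answers. At the end, reveal the preimage of the output.

Each vector whose image or preimage is requested is determined by what has already been revealed. By invariance of Haar measure, the restriction $\mathcal F^\perp\to O(\mathcal F)^\perp$ is conditionally Haar-distributed at every step. In particular, if $u\notin O(\mathcal F)$, the component of $O^{-1}u$ in $\mathcal F^\perp$ has a uniformly random direction.

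We may generate this direction by projecting a fresh standard Gaussian vector $z_i\in\mathcal M$ onto $\mathcal F^\perp$. Then $O^{-1}u\in\mathcal F+\mathbb Rz_i$. The run uses at most $q+1$ such vectors, and we draw $z_1,\dots,z_{q+1}$ independently in advance.

**Step II: growth of the support.** Let $\mathcal Z=\sum_{i\ge1}\mathcal Az_i$, which is stable under $G$. Put $X_0=\{1\}$ and
$$X_j=X_{j-1}\cup\bigcup_g gX_{j-1},$$
where $g$ ranges over the elements queried in round $j$. Then $|X_j|\le(1+q_j)|X_{j-1}|$. Define $\mathcal V_j=\operatorname{span}(\pi(X_j))z_0+\mathcal Z$.

We claim that $\mathcal F\subseteq\mathcal V_j$ after round $j$. This is clear for $j=0$. If it holds for $j-1$, Step I places the preimages of all query vectors of round $j$ in $\mathcal V_{j-1}$. The preimages of the answers then lie in $\mathcal V_j$, proving the claim. By Step I again, the preimage of the output lies in $\mathcal V_r$, where $r$ is the last round.

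**Step III: independence.** Consider the linear map
$$\mathcal A^{q+2}\to\mathcal M,\qquad(a_0,\dots,a_{q+1})\mapsto\sum_{i=0}^{q+1}a_iz_i .$$
Its determinant is a polynomial in $z_1,\dots,z_{q+1}$. This polynomial is nonzero, since the map is the identity when each $z_i$ has $I$ in position $i$ and zeros elsewhere. Hence the map is injective almost surely.

On this event, $ez_0\in\mathcal V_r$ implies $e\in\operatorname{span}\pi(X_r)$. A correct output therefore forces $\nu(\pi)\le|X_r|\le\prod_j(1+q_j)$. Averaging over the seed finishes the proof. ∎

An algorithm that succeeds with positive probability on every instance also does so on this random instance. By Lemma 4.2, the AM–GM inequality and $1+q_j\le2^{q_j}$, its query bound $q$ satisfies
$$q\ge r\big(\nu(\pi)^{1/r}-1\big)\qquad\text{and}\qquad q\ge\log_2\nu(\pi). \tag{3}$$

**Proof of Theorem 4.3.** By Lemmas 4.1 and 3.3(1), $[G]$ is $K^2$-splittable. Taking $\lambda_j=|G|^{1/r}$ gives the upper bound with $C=K^2$.

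For the lower bound, let $\pi$ be the regular representation. The matrices $\pi(g)$ are linearly independent, so $\nu(\pi)=|G|$, and (3) applies.

If $r\le\log_2|G|$, then $|G|^{1/r}-1\ge|G|^{1/r}/2$, so the two bounds match. If $r\ge\log_2|G|$, run MESA with $r_0=\lceil\log_2|G|\rceil\le r$ rounds. It makes at most $2Cr_0$ queries, which matches the second bound in (3). ∎

## Appendix D: Rotation groups

**Proof of Theorem 4.6.**

**Lower bound.** Take $\pi(R)=\bigoplus_{l=0}^LR^{\otimes l}$. The instance of Lemma 4.2 then has degree at most $L$. If $e\in\operatorname{span}\pi(X)$, some signed quadrature rule on $X$ integrates every polynomial of degree at most $L$ exactly.

A polynomial $f$ of degree at most $\lfloor L/2\rfloor$ that vanishes on $X$ then satisfies $\int f^2=0$, so it vanishes on the whole group. Hence $|X|$ is at least the dimension of the space of such polynomial functions on $\mathrm{SO}(d)$. The $D$ entries above the diagonal are local coordinates near the identity, so their monomials are linearly independent. This gives $\nu(\pi)\ge\binom{\lfloor L/2\rfloor+D}{D}$. Now apply (3).

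**Upper bound.** We use Hurwitz's Euler-angle decomposition. A uniform point on the unit sphere of $\mathbb R^k$ has independent spherical coordinates. It is thus the image of the last basis vector under a product of $k-1$ independent rotations in fixed coordinate planes. Multiplying this product on the right by an independent Haar element of $\mathrm{SO}(k-1)$ gives a Haar element of $\mathrm{SO}(k)$. By induction, $\Pi$ is a product of $D$ operators $\mathbb E\,\rho(R_i(\theta_i))$, where each $R_i$ rotates a fixed plane.

The entries of $\rho(R_i(\theta))$ are trigonometric polynomials of degree at most $L$. Put $m=2L+1$ and $g_i=R_i(2\pi/m)$. Interpolation at $m$ equally spaced angles gives real numbers $c_{i,t}$, independent of $\rho$, such that
$$\mathbb E\,\rho(R_i(\theta_i))=\rho(F_i),\qquad F_i=\sum_{t=0}^{m-1}c_{i,t}\,g_i^t .$$

Each $F_i$ has a one-round schedule of width $m$. For budgets with $\lambda_1\lambda_2=m$, it also has the following baby-step giant-step schedule, as in Paterson and Stockmeyer (1973). Let $b=\lceil\lambda_1\rceil$, and set $c_{i,t}=0$ for $t\ge m$.

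1. In round 1, form $g_i^t$ for $0\le t<b$. Store $y_a=\sum_{t<b}c_{i,ab+t}\,g_i^t$ for $0\le a<\lceil m/b\rceil$.
2. In round 2, output $\sum_ag_i^{ab}y_a=F_i$.

The widths are at most $2\lambda_1$ and $2\lambda_2$.

For $r\le D$, run Steps I and II of the proof of Lemma 3.3, giving each factor size $m$ and each round budget $m^{D/r}\ge m$. Each factor meets at most two rounds, so the schedules above cover every case, with $K=2$. Each round has width at most $4m^{D/r}$.

For $r=2D$, give each factor two rounds of its own with $\lambda_1=\lambda_2=\sqrt m$. Each round then has width at most $2\sqrt m=2m^{D/r}$. ∎
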